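# An Approximate Minimum-Cost Flow Formula for Measurement-Based Deployment of Wireless Relay Networks over a Region with Independent Link Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who deploy a relay network in unfamiliar terrain learn the quality of a link only by measuring it. How good a network can they build with a given amount of measurement? We study this question for all adaptive policies, on a grid of any fixed dimension, with any number of sources. Effort is the number of locations surveyed, where a survey reveals every link at one location. Links have bounded range. Their costs are symmetric, independent and statistically homogeneous, and lie between $a>0$ and $\kappa a$.

We show that the problem is governed by a convex program that involves no measurement: a minimum-cost flow problem, solved by a planner who knows every link. Let $\Phi(v)$ be the planner's cost per location at flow density $v$. The best route to a distant source $x$ that can be found with $Q$ surveys has expected cost $Q\Phi(x/Q)$, up to a factor $1+\epsilon$ in the cost and a factor polynomial in $\kappa/\epsilon$ in $Q$. The latter factor does not depend on the range, the distance, the budget or the shadowing distribution. An example shows that it must grow polynomially with $\kappa$. For several sources and a price per survey, the optimal cost is the length of a deterministic Steiner tree in a norm defined by $\Phi$, with the same tolerances in cost and price and an additive error per source.

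## 1 Introduction

When a wireless network has to be set up at short notice, in a forest or at a disaster site, nobody has a map of link qualities. Shadowing makes two links of equal length behave very differently, and telling them apart takes time and fuel. A deployment team therefore trades the amount it measures against the quality of the network it leaves behind.

Chattopadhyay, Ghosh and Kumar [1], building on [2] and [3], discuss two points of this trade-off on a line. A *pure as-you-go* agent decides at each location whether to place a relay there. An *explore-forward* agent measures several locations and returns to the best one. Each scheme is solved as a Markov decision process (MDP), and its optimal policy can be learned during deployment. At the other extreme is *planned* deployment, in which every link is measured. Richer schemes quickly defeat the MDP approach. Even letting the final route skip some placed nodes is set aside in [1] because of the size of the state space. Deployment over a two-dimensional region by cooperating agents is posed there as an open problem.

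This paper describes the whole trade-off approximately, for bounded, independent and homogeneous link costs. Informally, *the effort needed to find one route of a given quality is the reciprocal of the density of disjoint routes of that quality in the terrain.*

One direction is intuitive. If a route can be found by looking at few places, many such searches can be laid side by side without meeting, so good routes must be plentiful. The main work lies in the converse. The planner sees the whole terrain and may choose its routes in any way, yet their abundance alone lets a local search find a comparable route.

### 1.1 Related Work

Measurement-based deployment was formulated in [3], which also treats relay skipping, and was developed in [2] and [1]. Sinha et al. [4] consider a random lattice path without shadowing. Each of these papers optimizes within a prescribed pattern of walking and measuring, with one source.

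The cost of searching for a cheap path in a random tree was studied by Karp and Pearl [5], Aldous [6] and Pemantle [7]. Pemantle bounds it in terms of survival probabilities of a branching random walk. These analyses use the independence of disjoint subtrees, which is lost on a grid, where routes merge and can return to explored ground. Karntikoon et al. [8] study how few probes suffice to estimate a distance in a randomly weighted graph.

The closest precedent for our lower bound is due to Ferber, Krivelevich, Sudakov and Vieira [9]. They repeat a search for a long path in a sparse random graph to produce many disjoint paths, and deduce that the search must be expensive. This reasoning cannot be reversed for general targets. A large random graph with edge probability $p$ contains one edge-disjoint triangle per order $1/p$ vertex pairs, yet finding a triangle takes order $p^{-3/2}$ queries [10].

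The function $\Phi$ is a cost-volume curve of the kind introduced by Aldous [11], [12]. Gladbach, Maas and Portinale [13] prove homogenization theorems for such flow problems. Those works assume that all costs are known. We know of no published result that characterizes the cost of adaptive search by such a curve.

### 1.2 Contributions of this paper, in relation to [1]

All results are under Assumption 1 below.

**(i) A formula for the trade-off.** Theorem 1 bounds the optimum over all adaptive policies from both sides by the same flow problem. The slack in the survey budget is polynomial in $\kappa/\epsilon$, where $\kappa$ is the ratio of the cost bounds and $\epsilon$ is the accuracy.

**(ii) An algorithm for regions.** The upper bound is attained, for one source, by an algorithm that uses no propagation parameters (Theorem 2). Its surveys come in batches that several agents can share.

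**(iii) Several sources.** Theorem 3 reduces deployment for any set of sources to a deterministic Steiner tree problem, with polynomial slack in the survey price and an additive error per source. The competing policies may adapt the topology of the network to their measurements.

**(iv) Necessity of the slack.** Theorem 4 shows that the slack in Theorem 1 cannot be reduced to $\kappa^{1/3}$.

The polynomials are large and have not been optimized. The results are informative when many potential locations lie within radio range. They give no useful numerical bound for the five-step range simulated in [1].

### 1.3 Organization

Section 2 gives the model, and Section 3 gives the flow formulation and the formula for one source. Section 4 presents the algorithm, Section 5 treats several sources, and Section 6 gives the example. The proofs are in the appendices.

## 2 System Model

The potential locations, called *sites*, are the points of $\mathbb Z^D$. A trail has $D=1$ and a field has $D=2$. We write $|\cdot|$ for Euclidean length. A *link* is an unordered pair of sites at distance at most $B$, where the range $B$ is a positive integer. The sink is at $0$. The sink and the sources are called *terminals*, and their positions are known.

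### 2.1 Wireless Channel Model

In [1], a link $e$ of length $r$ with shadowing $W_e$ has cost

$$c_e=\xi_{relay}+\min_{\gamma\in\mathcal S}\big(\gamma+\xi_{out}P_{out}(r,\gamma,W_e)\big).\tag{1}$$

Here $\mathcal S$ is the set of transmit powers, $P_{out}$ is the outage probability, and $\xi_{relay}$ and $\xi_{out}$ are prices. We use only the following properties.

**Assumption 1.** Each link has one cost $c_e$, the same in both directions. The costs are independent and lie in $[a,b]$, with $a>0$. The law of $c_e$ does not change when $e$ is translated.

We put $\kappa=b/a$. The cost (1) satisfies Assumption 1 for any reciprocal shadowing that is i.i.d. across links, with $a=\xi_{relay}+\min\mathcal S$ and $b=a+\xi_{out}$. We do not require isotropy, or that costs increase with length.

### 2.2 Deployment Process

To *survey* a site is to set a radio down there, possibly temporarily, and learn the costs of all links at that site. A *policy* surveys sites one after another. It may choose any site next, using earlier results, randomization and the laws of the costs. It eventually stops and outputs a connected network of links containing the terminals. Every node of this network must have been surveyed.

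In pure as-you-go and explore-forward deployment, every measured link has a placed node at one end. Both are therefore policies with one survey per node. We count surveyed sites, and do not count individual link measurements or the distance walked.

### 2.3 Network Cost Minimization Objective

The cost of a network is the sum of its link costs.

**The constrained problem.** For one source at $x$, let

$$J(x,Q)=\inf\{\mathbb E[\text{network cost}]:\ \mathbb E[\text{number of surveys}]\le Q\}.$$

The infimum is over all policies, and is $\infty$ if none is feasible. A feasible budget satisfies $Q\ge |x|/B$.

**The unconstrained problem.** For a finite set $\mathcal T$ of terminals and a price $\mu>0$ per survey, let

$$J_\mu(\mathcal T)=\inf\ \mathbb E[\text{network cost}+\mu\cdot\text{number of surveys}].$$

### 2.4 Traffic Model

We keep the lone packet model of [1]. Transmissions do not interfere, which is what allows an additive network cost.

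## 3 Formulation for Known Propagation Parameters

### 3.1 Minimum-Cost Flow Formulation

Consider a planner who knows every link cost and must carry a uniform stream of routes across the terrain. Each site can forward one unit at the true link costs. Anything beyond that is charged the worst cost $b$ per link.

**Definition 1.** A *stationary flow* assigns to each directed link $(u,v)$ a regular flow $f(u,v)\ge0$ and an overflow $f'(u,v)\ge0$. These are integrable functions of the whole cost field, and translating the cost field translates them. Almost surely, $f+f'$ is conserved at every site and $\sum_v f(u,v)\le1$ for every $u$. The *drift* and the *cost* of the flow are

$$\mathbb E\sum_v v\,\big(f(0,v)+f'(0,v)\big)\qquad\text{and}\qquad \mathbb E\sum_v\big(c_{0v}f(0,v)+b f'(0,v)\big).$$

For $y\in\mathbb R^D$, let $\Phi(y)$ be the infimum of the cost over stationary flows of drift $y$. Put

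$$\Psi(x,Q)=Q\,\Phi(x/Q).$$

On a line, $\Psi(x,Q)$ is the planner's cost per route, over distance $|x|$, of laying $|x|/Q$ routes side by side.

### 3.2 Some properties of the optimal cost

Mixing flows shows that $\Phi$ is convex. It is even, because the map $u\mapsto-u$ preserves the law of the costs. Also

$$a|y|/B\le\Phi(y)\le\sqrt D\,b|y|/B,\tag{2}$$

where the upper bound uses a constant overflow on links of length $B$ along the axes. Consequently $\Psi$ is jointly convex, is nonincreasing in $Q$, and satisfies $\Psi(nx,nQ)=n\Psi(x,Q)$ for $n>0$.

### 3.3 The Formula for One Source

**Theorem 1.** *For each $D$ there is a constant $C_D$ with the following property. Let Assumption 1 hold, let $0<\epsilon\le1/2$, and put $M=(\kappa/\epsilon)^{C_D}$. For every site $x$ with $|x|\ge B$ and every $Q\ge|x|/B$,*

*(a)* $\ \Psi(x,2\kappa Q/\epsilon)\le(1+\epsilon)\,J(x,Q)$,

*(b)* $\ J(x,MQ)\le(1+\epsilon)\,\Psi(x,Q)+Mb$.

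*Proof.* See Appendix A for (a). Part (b) follows from Theorem 2. ∎

*Remark.* By (2), the term $Mb$ is at most $\epsilon\Psi(x,Q)$ once $|x|\ge M\kappa B/\epsilon$. Budgets of interest run from about one survey per radio range to about $B^D$, whereas $M$ does not depend on $B$.

## 4 QuotaSearch: Deployment without Propagation Parameters

### 4.1 QuotaSearch Algorithm

The algorithm is Dijkstra's algorithm with a limit on the number of similar sites that are surveyed. It is a form of beam search [14].

---

**Algorithm 1: QuotaSearch**

**Input:** The source $x$, an accuracy $\epsilon$, an integer quota $N\ge1$, and $a,b,B$.

**Output:** A route from $0$ to $x$.

**Pre-compute:** Put $\beta=\lceil\kappa/\epsilon\rceil$, $k=\beta^4$ and $\ell=\lceil B/(2Dk)\rceil$. Partition $\mathbb Z^D$ into a grid of cubical *cells* of $\ell^D$ sites. Let $\Omega$ be the union of the cells that have a site within distance $(D+5)kB$ of the segment $[0,x]$. Measured costs are rounded to $\hat c_e=\lceil c_e/(\epsilon a)\rceil$. The parameters are *sparse* if $\ell^D\ge(\beta+1)N$, and *dense* otherwise.

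**Initialization (round 0):** Give the sink the label $d(0)=0$ and survey it.

**For** $t=1,2,\dots$, until $x$ is labelled:

1. Give the label $d(v)=t$ to every unlabelled $v\in\Omega$ such that $d(u)+\hat c_{uv}=t$ for some surveyed $u$. Record one such $u$ as the parent of $v$.
2. In each cell, survey the first $N$ sites of label $t$ in lexicographic order, or all of them if there are fewer. In the dense case, always survey all of them.

**Finally:** Survey $x$ and output the chain of parents from $x$ to $0$.

---

**Theorem 2.** *For each $D$ there is $\epsilon_0>0$ with the following property. Let Assumption 1 hold, and let $0<\epsilon\le\epsilon_0$, $|x|\ge B$ and $Q\ge|x|/B$. With $N=\lceil k^{6D+15}QB/|x|\rceil$, Algorithm 1 always makes at most $k^{8D+17}Q$ surveys, and its route has expected cost at most*

$$(1+7\epsilon)\,\Psi(x,Q)+k^2b.$$

*Proof.* See Appendix B. We cut the planner's flow into short pieces and show that the algorithm crosses most of them at nearly their price. In the sparse case this rests on the abundance of disjoint pieces. In the dense case it rests on concentration. We then chain the pieces together to reach $x$. ∎

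Theorem 1(b) follows by using accuracy $\min(\epsilon_0,\epsilon/7)$, since $\kappa/\epsilon\ge2$.

**Discussion of Algorithm 1:**

(i) *The basic idea.* A site is passed over only when $N$ nearby sites with the same label have been surveyed. If the continuation from that site is of a plentiful kind, an equally good continuation almost certainly meets a surveyed site. Continuations that are not plentiful carry little of the planner's flow.

(ii) *No learning phase.* The algorithm never estimates the laws of the costs or computes $\Phi$. The flow appears only in the analysis.

(iii) *Cooperating agents.* The surveys of one round can be made simultaneously. By Lemma 2(b) below, the number of rounds is at most of order $\beta|x|/B$, whatever the budget.

## 5 Deployment for Several Sources

For $\mu>0$ and $y\in\mathbb R^D\setminus\{0\}$, define

$$\|y\|_\mu=\inf_{Q\ge|y|/B}\big(\Psi(y,Q)+\mu Q\big),$$

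and put $\|0\|_\mu=0$. By Section 3.2 this is a norm. It increases with $\mu$, and

$$(a+\mu)|y|/B\le\|y\|_\mu\le(\sqrt D\,b+\mu)|y|/B.\tag{3}$$

Let $\mathrm{St}_\mu(\mathcal T)$ be the least length, in this norm, of a tree of straight segments in $\mathbb R^D$ that connects $\mathcal T$. Extra branch points are allowed.

**Theorem 3.** *Let Assumption 1 hold, let $0<\epsilon\le1/2$, and put $M=(\kappa/\epsilon)^{C_D}$ for a sufficiently large constant $C_D$ depending only on $D$. For every $\mu>0$ and every set $\mathcal T$ of $m\ge2$ terminals,*

$$(1-\epsilon)\,\mathrm{St}_{\mu/M}(\mathcal T)-Mbm\ \le\ J_\mu(\mathcal T)\ \le\ (1+\epsilon)\,\mathrm{St}_{M\mu}(\mathcal T)+M(b+\mu)m.$$

*Proof.* See Appendix C. ∎

**Discussion of Theorem 3:**

(i) *The layout can be fixed in advance.* The upper bound is attained by drawing a Steiner tree before any measurement and running Algorithm 1 along each edge. Choosing the tree and the budgets of its edges does use the laws of the costs.

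(ii) *At most prices no slack is needed.* Let $\mu_i=bM^{-i}$. By (3), the product over $i\ge1$ of $\mathrm{St}_{\mu_{i-1}}/\mathrm{St}_{\mu_{i+1}}$ is at most $(\sqrt D+1)^2\kappa^2$. So only $O(\epsilon^{-1}\ln 2\kappa)$ of these ratios exceed $1+\epsilon$, however large $B$ is. At every other price $\mu=\mu_i$ with $i\ge1$,

$$|J_\mu(\mathcal T)-\mathrm{St}_\mu(\mathcal T)|\le3\epsilon\,\mathrm{St}_\mu(\mathcal T)+2Mbm.$$

## 6 Necessity of the Slack: An Example

Suppose that good links form a critical percolation. A searcher then needs a site with one long good path ahead of it. The planner's flow needs sites with long good paths both ahead and behind, and these are much scarcer.

**Theorem 4.** *For every $D$ and every sufficiently large perfect square $\kappa$, there are a range $B$ and link costs satisfying Assumption 1, with $b/a=\kappa$, for which*

$$\Psi(x,\kappa^{1/3}Q)>2\,J(x,Q)$$

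*holds for arbitrarily distant sites $x$ and suitable budgets $Q$.*

*Proof.* See Appendix D. ∎

## 7 Conclusion

For bounded, independent and homogeneous link costs, a minimum-cost flow problem determines the trade-off between survey effort and network cost, up to the stated tolerances. This holds in every fixed dimension, and it reduces deployment for several sources to a Steiner tree problem.

Several questions remain. (i) The best slack lies between $\kappa^{1/3}$ and a large power of $\kappa/\epsilon$, and we have not determined it. (ii) Counting individual link measurements, or the distance walked, may lead to a different formula. (iii) The proofs use independence and additive costs, so they do not cover correlated shadowing or interference.

## Appendix A: Formulation for Known Propagation Parameters

In the appendices, $C$ denotes a positive constant that depends only on $D$ and may change between occurrences. If $\mathbb E\varphi(u,v)$ depends only on $v-u$, and the sums are nonnegative or absolutely convergent, then re-indexing gives

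$$\sum_u\mathbb E\varphi(u,0)=\sum_v\mathbb E\varphi(0,v).\tag{4}$$

The following construction adapts the repetition idea of [9]. Fix a policy that makes at most $Q$ surveys on average, and let $0<\alpha\le1$. At every site $z$, run an independent copy of the policy, translated by $z$, in its own independent cost field $c^z$. Declare each copy *active* with probability $\alpha$, independently of everything else. A link in the network of an active copy is *spoiled* if another active copy surveys one of its ends.

**Lemma 1.** *(a) Given the run of an active copy, each link of its network is spoiled with probability at most $2\alpha Q$.*

*(b) There is a cost field $c$, jointly stationary with the copies, that has the original law and is independent of the set of active copies. It satisfies $c_e=c^z_e$ for every unspoiled link $e$ of every active copy $z$.*

*Proof.* By (4), the expected number of active copies that survey a given site is at most $\alpha Q$. The copies are independent, so (a) follows. It also follows that each link is almost surely seen by only finitely many active copies.

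Give the copies independent uniform priorities. Let $c_e$ be the value of $e$ in the active copy of highest priority that sees $e$. If there is none, take $c_e$ from one further independent cost field. Stationarity and the agreement on unspoiled links are immediate.

To identify the law, condition on the active set and the priorities, and at first use only the copies with $|z|\le n$. Run the active ones in decreasing order of priority. A link seen for the first time receives a fresh draw from its law, independent of everything revealed so far. Links that are never seen also receive fresh draws. The resulting field therefore has the original product law. As $n\to\infty$, its value on each link eventually equals $c_e$. Hence $c$ has the original law, conditionally on the active set. ∎

**Proof of Theorem 1(a).** Take a feasible policy with expected cost $J$. We may assume that it outputs a self-avoiding path, which has at most $J/a$ links on average. Put $\alpha=\epsilon/(2\kappa Q)$. Let every active copy send one unit along its path, as regular flow on unspoiled links and as overflow on spoiled links.

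If a copy sends regular flow out of $u$, no other active copy has surveyed $u$. So the capacity constraint holds. The net outflow at $u$ is

$$\mathbf 1\{u\text{ is active}\}-\mathbf 1\{u-x\text{ is active}\}.$$

Take conditional expectations given $c$. By Lemma 1(b), the net outflow becomes $\alpha-\alpha=0$, so we obtain a stationary flow. By (4), its drift is $\alpha x$. By (4) and Lemma 1(a), its cost is at most

$$\alpha\big(J+b\cdot2\alpha Q\cdot J/a\big)=\alpha(1+\epsilon)J.$$

Thus $\Psi(x,1/\alpha)\le(1+\epsilon)J$. ∎

## Appendix B: Analysis of QuotaSearch

We take $\epsilon_0$ small in terms of $D$. Then $k$ is large and $\beta=k^{1/4}$, so inequalities such as $C\beta\le k$ hold. The quota $N$ is arbitrary until Section B.5. Rounding gives

$$1\le\hat c_e\le\beta,\qquad c_e\le\epsilon a\hat c_e\le(1+\epsilon)c_e,\qquad \epsilon a\beta\le(1+\epsilon)b.\tag{5}$$

In particular, the output route costs at most $\epsilon a\,d(x)$.

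We use two published inequalities for finitely many independent variables, each taking finitely many values.

- **Disjoint occurrence [15], [16].** The probability that events $E_1,\dots,E_n$ are certified by the values of pairwise disjoint sets of variables is at most $\prod_i\mathbb P(E_i)$.
- **Convex distance [17, Theorem 4.1.1].** Let $\rho(\omega,A)=\sup_{|\lambda|=1}\min_{\omega'\in A}\sum_i|\lambda_i|\mathbf 1\{\omega_i\ne\omega_i'\}$. Then $\mathbb P(A)\,\mathbb P(\rho(\cdot,A)\ge t)\le e^{-t^2/4}$ for $t\ge0$.

### B.1 The Labels

For the analysis, let the rounds continue after $x$ is labelled, until no further site can be labelled. Let $X_t$ be the set surveyed in round $t$. A *class* is the set of sites with a given cell and a given label. It is *full* if it has at least $N$ sites. A labelled site that is not surveyed belongs to a full class. By construction,

$$d(v)\le d(u)+\hat c_{uv}\quad\text{if $u$ is surveyed and $v\in\Omega$ is within range of $u$.}\tag{6}$$

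**Lemma 2.** *Let $|x|\ge B$.*

*(a) If one site of a cell is labelled, then all are, and their labels differ by at most $\beta$.*

*(b) Sites $u,v$ within distance $(D+4)kB$ of $[0,x]$ are labelled, and $|d(u)-d(v)|\le C\beta(1+|u-v|/B)$.*

*(c) The algorithm makes at most $k^{2D+1}N|x|/B$ surveys.*

*Proof.* Cells have diameter at most $B/(2k)$. Let $u$ be labelled, and let $v\in\Omega$ satisfy $|u-v|\le\max(1,B/2)$. The class of $u$ contains a surveyed site $u'$. Either $\ell=1$ and $u'=u$, or $B>2Dk$. In both cases $|u'-v|\le B$, so (6) gives $d(v)\le d(u)+\beta$. This proves (a).

Any two sites $u,v$ can be joined by at most $C(1+|u-v|/B)$ such steps, staying within distance $\sqrt D$ of $[u,v]$. Since the sink is labelled, this proves (b).

The set $\Omega$ has at most $Ck^DB^{D-1}|x|$ sites, and hence at most $Ck^{2D}|x|/B$ cells. The rounds survey at most $(\beta+1)N$ sites in each cell, by (a) in the sparse case and by definition in the dense case. This proves (c). ∎

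For $z\in\mathbb Z^D$ with $|z|\le kB$, define

$$g(z)=\sup\big(\mathbb E[d(u+z)-d(u)]\big)^+.$$

The supremum is over all sources $x$ with $|x|\ge B$ and all sites $u$ within distance $DkB$ of $[0,x]$. By Lemma 2(b), $g(z)\le Ck\beta$.

**Lemma 3.** *If $|x|\ge B$ and $x=\sum_z n(z)z$ with real $n(z)\ge0$, then $\mathbb E\,d(x)\le\sum_z n(z)g(z)+Ck\beta$.*

*Proof.* Minimizing $\sum n(z)g(z)$ under these constraints is a linear program with $D$ equations. It has an optimal solution supported on at most $D$ vectors $z_i$, with weights $n_i$.

As $t$ increases from $0$ to $1$, the site $\sum_i\lfloor tn_i\rfloor z_i$ moves by steps $z_i$. We take simultaneous steps one at a time. The site stays within $DkB$ of $[0,x]$ and ends within $DkB$ of $x$. Add the expected label increments along this deterministic sequence, and use Lemma 2(b) for the remainder. ∎

### B.2 Pieces and Packings

A *piece* $P$ is a self-avoiding path $(v_0,\dots,v_j)$, with $1\le j\le k$, together with a price $p_i\in\{1,\dots,\beta\}$ for each link. Put

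$$z(P)=v_j-v_0,\qquad\tau(P)=\sum_ip_i,\qquad\Delta(P)=g(z(P))-\tau(P)-5k.$$

Thus $\Delta(P)\le0$ says that the algorithm crosses the displacement of $P$ at nearly its price. The piece is *open* if the rounded cost of each link is at most its price. A link is *low* in $P$ if its price is less than $\beta$. Only low links affect whether $P$ is open. A *shape* is a piece that starts at $0$.

A *packing* is a family of random weights $w(P)\ge0$, defined jointly with a cost field of the original law, with three properties:

- Only open pieces have positive weight.
- The pieces in which any given link is low have total weight at most $2$.
- The means $\bar w(P)=\mathbb Ew(P)$ are finite and translation invariant.

**Lemma 4.** *For every packing and every fixed finite set $\mathcal A$ of pieces,*

$$\mathbb P(\text{no piece of }\mathcal A\text{ is open})\le 2k/\bar w(\mathcal A).$$

*Proof.* A piece with no low link is always open, so assume that $\mathcal A$ contains none. Let $Z$ be the largest number of open pieces of $\mathcal A$ whose sets of low links are pairwise disjoint. A largest family has at most $kZ$ low links, and every open piece of $\mathcal A$ has one of them as a low link. Hence $w(\mathcal A)\le2kZ$.

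Put $p=\mathbb P(Z\ge1)$. Disjoint occurrence gives $\mathbb P(Z\ge i)\le p^i$. Therefore $\bar w(\mathcal A)\le2k\,\mathbb EZ\le2k/(1-p)$. ∎

### B.3 The Sparse Case

**Lemma 5.** *In the sparse case, every packing satisfies $\sum_\sigma\bar w(\sigma)\Delta(\sigma)\le k^{6D+15}/N$, where the sum is over shapes.*

Step 1 below is in the spirit of the cutoff of Brunet and Derrida [18]. Step 2 sorts paths by the time they are first examined, a device used for lower bounds in [7].

*Proof.* **Step 1: Discarding unusual shapes.** The *type* of a piece $P$ consists of its number of links, its price $\tau(P)$, and the cell containing $z(P)$. At most $Ck^{2D}$ cells meet a ball of radius $2kB$, so there are at most $Ck^{2D+3}$ types. A *suffix* of a piece is a final stretch with at least one link, possibly the whole piece. A piece has at most one suffix of each type.

Put $\theta=k^{4D+9}/N$. Suppose that, for some type, the remaining shapes with a suffix of that type form a nonempty set of $\bar w$-mass less than $\theta$. Discard that set, and repeat for as long as possible. No type is used twice, so the discarded shapes contribute at most

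$$Ck^{2D+3}\theta\cdot Ck\beta\le k^{6D+15}/N$$

to the sum. Call the translates of the remaining shapes *retained*. It suffices to prove that $\Delta(P)\le0$ for every retained $P$.

**Step 2: Open suffixes through surveyed sites.** Fix $x$ and a site $u_0$ within $DkB$ of $[0,x]$. Let $\Lambda$ be a cell that meets the ball of radius $2kB$ about $u_0$, and let $s$ be a type. Let $\mathcal A_t(\Lambda,s)$ be the set of retained pieces having a suffix of type $s$ that starts in $\Lambda$, contains a site of $X_t$, and contains no site surveyed before round $t$.

Say that $(\Lambda,s)$ *fails* if, for some $t$, we have $\bar w(\mathcal A_t(\Lambda,s))\ge N\theta/k^2$ and none of these suffixes is open.

The sets $X_t$ and $\mathcal A_t(\Lambda,s)$ are determined by the results of the rounds before $t$. Given those results, the links of these suffixes are unrevealed, and so have their original product law. An open piece has open suffixes. Lemma 4 therefore bounds the conditional probability of failure in round $t$ by $2k^3/(N\theta)$.

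By Lemma 2(b), the sites within distance $kB$ of $\Lambda$ carry at most $Ck\beta\le k^2$ different labels. So $\mathcal A_t(\Lambda,s)$ is nonempty for at most $k^2$ values of $t$, and $(\Lambda,s)$ fails with probability at most $2k^5/(N\theta)$. There are at most $Ck^{4D+3}$ pairs. Hence some pair fails with probability at most $C/k$.

**Step 3: Recovering from unsurveyed sites.** Assume that no pair fails.

**Claim.** *Let $P$ be a suffix, with $j$ links, of a retained piece. Let $u$ be a site with $|u-u_0|\le2(k-j)B$ whose cell contains a full class of label $t$. Then some site $y$ satisfies*

$$|y-u-z(P)|\le jB/k\qquad\text{and}\qquad d(y)\le t+\tau(P).$$

We use strong induction on $j$. Let $\Lambda$ be the cell of $u$ and let $s$ be the type of $P$. There are $N$ sites in $X_t\cap\Lambda$. By Step 1, the retained pieces with a suffix of type $s$ starting at one of them have mass at least $N\theta$. Each lies in some $\mathcal A_{t'}(\Lambda,s)$ with $t'\le t$, so one of these sets has mass at least $N\theta/k^2$.

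Since $(\Lambda,s)$ does not fail, some retained piece has an open suffix $(v_0,\dots,v_j)$ of type $s$, with $v_0\in\Lambda$, that contains a surveyed site $v_i$ of label at most $t$. Write $p_1,\dots,p_j$ for its prices. Equality of types and the bound on cell diameters give

$$|v_j-u-z(P)|\le B/k,\qquad p_1+\dots+p_j=\tau(P).$$

If all of $v_i,\dots,v_{j-1}$ are surveyed, then (6) gives $d(v_j)\le t+\tau(P)$, and we take $y=v_j$. This always applies when $j=1$.

Otherwise, let $v_l$ be the first unsurveyed site after $v_i$, so that $1\le l<j$. By (6), $d(v_l)\le t+p_1+\dots+p_l$. The class of $v_l$ is full, and

$$|v_l-u_0|\le2(k-j)B+B+lB\le2\big(k-(j-l)\big)B.$$

Apply the induction hypothesis to the site $v_l$ and the suffix $(v_l,\dots,v_j)$. It gives a site $y$ with $|y-v_j|\le(j-l)B/k$ and $d(y)\le d(v_l)+p_{l+1}+\dots+p_j$. This proves the Claim.

**Step 4: Taking expectations.** The cell of $u_0$ has at least $(\beta+1)N$ sites. By Lemma 2(a), it contains a full class of label at most $d(u_0)+\beta$. Let $P$ be retained. If no pair fails, the Claim and Lemma 2(b) give

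$$d(u_0+z(P))-d(u_0)\le\tau(P)+C\beta.$$

Failure has probability at most $C/k$, and the left side never exceeds $Ck\beta$. As $x$ and $u_0$ were arbitrary, $g(z(P))\le\tau(P)+C\beta$. Hence $\Delta(P)\le0$. ∎

### B.4 The Dense Case

A *tree of pieces* is a finite sequence of link-disjoint open pieces, each starting at $0$ or at the last site of an earlier piece. The next proof follows the skeleton method of first-passage percolation [19], [20].

**Lemma 6.** *In the dense case there is a function $H\ge0$ of the costs, with $\mathbb EH\le1$, such that every tree of $h$ pieces satisfies $\sum_P\Delta(P)\le k^2\min(h,H)$.*

*Proof.* Let $Y(u,z)$ be the least rounded cost of a path with at most $k$ links from the ball of radius $B/2$ about $u$ to the ball of radius $B/2$ about $u+z$. Its law does not depend on $u$. Call a piece $P$ *rare* if

$$\mathbb P\big(Y(0,z(P))\le\tau(P)\big)<e^{-\sqrt k}.$$

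Suppose that $Y\le\tau$ in one cost field and $Y\ge\tau+3k$ in another. The two fields differ on at least $3k/\beta$ of the at most $k$ links of an optimal path for the first. The first field therefore has convex distance at least $3k^{1/4}$ from the event $\{Y\ge\tau+3k\}$. This gives

$$\mathbb P(Y\le\tau)\,\mathbb P(Y\ge\tau+3k)\le e^{-9\sqrt k/4}.$$

For a piece that is not rare, it follows that $\mathbb P(Y\ge\tau(P)+3k)\le1/k$. In the dense case every labelled site is surveyed. So (6) gives $d(u+z)-d(u)\le Y(u,z)+2\beta$ for the sites $u$ in the definition of $g$. Using Lemma 2(b) on the exceptional event, we obtain $g(z(P))\le\tau(P)+4k$. Thus $\Delta(P)\le-k$ unless $P$ is rare.

Fix cells $\Lambda$ and $\Lambda'$. The probability that some open rare piece leads from $\Lambda$ to $\Lambda'$ is less than $e^{-\sqrt k}$. To see this, take a rare piece $P^*$ of largest price between these cells, starting at $u$, say. If any rare piece between them is open, then $Y(u,z(P^*))\le\tau(P^*)$.

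Call $h\ge1$ *bad* if some tree of $h$ pieces has at least $hk^{-1/3}$ rare pieces. There are at most $4^h$ rooted trees with $h$ edges. For each there are at most $(Ck^{2D})^h$ choices of cells for the ends of the pieces, and $2^h$ choices of the rare pieces. By disjoint occurrence,

$$\mathbb P(h\text{ is bad})\le\big(8Ck^{2D}e^{-k^{1/6}}\big)^h\le4^{-h}.$$

Let $H$ be the largest bad $h$, or $0$ if there is none. Then $\mathbb EH\le\sum_hh4^{-h}<1$. If $h>H$, the sum in the lemma is at most $h(-k+Ck\beta k^{-1/3})\le0$. If $h\le H$, it is at most $Ck\beta h\le k^2h$. ∎

### B.5 Finishing the Proof of Theorem 2

The bound on the number of surveys follows from Lemma 2(c). For the cost, take any stationary flow with drift $x/Q$ and cost $\phi$. Let $F(u)$ be the total outflow at $u$, so that $\mathbb EF(0)\le\phi/a$.

Regard the regular flow and the overflow on a directed link as two separate arcs. Given the costs, consider the random walk that leaves each site along an arc chosen in proportion to its flow. By conservation, $F$ is an invariant measure for this walk. Thus, for every arc and every $i\ge1$,

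$$\sum_uF(u)\,\mathbb P(\text{step $i$ of the walk from $u$ uses the arc}\mid c)=\text{flow on the arc}.\tag{7}$$

For the walk from $0$, write $\mathbb E^*[\,\cdot\,]=\mathbb E[F(0)\,\cdot\,]$. Price a regular step at its rounded cost and an overflow step at $\beta$. By (4), (5) and (7), each step has $\mathbb E^*$-displacement $x/Q$ and $\mathbb E^*$-price at most $(1+\epsilon)\phi/(\epsilon a)$.

Run the walk for $hk$ steps, erase its loops, and cut the remaining path into at most $h$ pieces. All of them are open. Put

$$w(P)=\frac1{hk}\sum_uF(u)\,\mathbb P(P\text{ is a piece of the walk from }u\mid c).$$

Only regular steps can be low, and a link carries at most one unit of regular flow in each direction. By (7), $w$ is therefore a packing. By (4), $hk\,\bar w(\sigma)$ is the $\mathbb E^*$-number of pieces that are translates of $\sigma$. Loop erasure preserves the total displacement and does not increase the price, so

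$$\sum_\sigma\bar w(\sigma)z(\sigma)=\frac xQ,\qquad\sum_\sigma\bar w(\sigma)\tau(\sigma)\le\frac{(1+\epsilon)\phi}{\epsilon a},\qquad\sum_\sigma\bar w(\sigma)\le\frac{\phi}{ak}.$$

Apply Lemma 3 with the weights $Q\bar w$. This gives

$$\epsilon a\,\mathbb E\,d(x)\le(1+6\epsilon)Q\phi+\epsilon aQ\sum_\sigma\bar w(\sigma)\Delta(\sigma)+k^2b.$$

In the sparse case, Lemma 5 and the choice of $N$ bound the middle term by $\epsilon a|x|/B$, which is at most $\epsilon Q\phi$ by (2). In the dense case, Lemma 6 bounds the sum over $\sigma$ by $k\,\mathbb E^*[\min(1,H/h)]$. This tends to $0$ as $h\to\infty$, by dominated convergence. Taking the infimum over flows completes the proof. ∎

## Appendix C: Deployment for Several Sources

**Proof of the upper bound in Theorem 3.** Let $M_1$ be the factor in Theorem 1. Take a shortest tree for the norm $\|\cdot\|_{M_1\mu}$ with at most $2m-3$ edges. Move its extra branch points to the nearest sites. By (3), this lengthens each edge by at most $C(b+M_1\mu)$.

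Consider an edge with displacement $y$. If $|y|\ge B$, apply Theorem 1(b) and take the infimum over $Q$. The two ends can then be connected at expected total cost, surveys included, arbitrarily close to or below $(1+\epsilon)\|y\|_{M_1\mu}+M_1b$. If $|y|<B$, one link and two surveys suffice.

Run these policies one after another, each ignoring the results of the others. The union of their routes connects $\mathcal T$. Add the expectations and enlarge $C_D$. ∎

**Proof of the lower bound in Theorem 3.** We first take $\epsilon\le\epsilon_0$ and use the notation of Appendix B, with

$$N=\lceil k^{6D+15}b/\mu\rceil,\qquad\mu'=\mu k^{-8D-18}.$$

*Comparing the norm with $g$.* Let $z\in\mathbb Z^D$ satisfy $0<|z|\le kB$. By Lemmas 2(c) and 3, for large $n$ Algorithm 1 reaches $nz$ at expected cost at most $n\epsilon a\,g(z)+k^2b$. It uses at most $nQ_z$ surveys, where $Q_z=k^{2D+1}N|z|/B$. Apply Theorem 1(a), divide by $n$, and let $n\to\infty$. This gives

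$$\Psi(z,2\kappa Q_z/\epsilon)\le(1+\epsilon)\epsilon a\,g(z).$$

Moreover,

$$\mu'\cdot2\kappa Q_z/\epsilon\le2\beta k^{-2}(b+\mu)|z|/B\le\epsilon(a+\mu)|z|/B.$$

Therefore

$$\|z\|_{\mu'}\le(1+\epsilon)\epsilon a\,g(z)+\epsilon(a+\mu)|z|/B.\tag{8}$$

*Comparing $g$ with an arbitrary policy.* Take a policy for $\mathcal T$ with expected network cost $J$ and expected number of surveys $Q<\infty$. We may assume that its network is a tree whose leaves are terminals. Cutting the tree at terminals and branch points gives at most $2m-3$ paths. Direct these away from the sink and cut them into stretches of $k$ links, allowing the last stretch of each path to be shorter. The expected number of stretches is at most $J/(ak)+2m$.

Apply Lemma 1 with $\alpha=\epsilon/(\kappa Q)$. In each active copy, price unspoiled links at their rounded cost and spoiled links at $\beta$. The stretches become pieces that are open in the field $c$, and no link is low in two of them. Let $w(P)$ be the number of active copies that have $P$ as a piece. Then $w$ is a packing.

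Below, sums are over the pieces of the copy at $0$, and expectations are conditional on its being active. By (5) and Lemma 1(a),

$$\epsilon a\,\mathbb E\sum_P\tau(P)\le(1+\epsilon)(1+2\epsilon)J.$$

In the sparse case, (4) and Lemma 5 give $\mathbb E\sum_P\Delta(P)\le k^{6D+15}/(N\alpha)\le\mu Q/(\epsilon a)$. In the dense case, Lemma 6 gives $\mathbb E\sum_P\Delta(P)\le k^2$, since $c$ is independent of the active set. In both cases,

$$\epsilon a\,\mathbb E\sum_Pg(z(P))\le(1+C\epsilon)J+\mu Q+Ck^2am.\tag{9}$$

Replacing each piece by a straight segment leaves $\mathcal T$ connected, so $\mathrm{St}_{\mu'}(\mathcal T)\le\sum_P\|z(P)\|_{\mu'}$. Also, $\sum_P|z(P)|/B$ is at most the number of links, whose mean is at most $\min(J/a,Q)$. By (8) and (9),

$$\mathrm{St}_{\mu'}(\mathcal T)\le(1+C\epsilon)(J+\mu Q)+Ck^2am.$$

Take the infimum over policies. Replacing $\epsilon$ by a sufficiently small constant multiple of itself, and enlarging $C_D$, gives the stated bound. ∎

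## Appendix D: Necessity of the Slack

**Proof of Theorem 4.** Let $\kappa=s^2$, $a=1$ and $b=\kappa$. Each link parallel to the first coordinate vector $e_1$ is *good*, with cost $1$, with probability $1/(2B)$. All remaining links cost $\kappa$. Put $x=sBe_1$.

*A cheap policy.* For $i=1,\dots,\kappa^2$ in turn, survey the sites reachable from $ie_1$ by at most $\kappa$ good links. Proceed breadth first and ignore sites surveyed earlier. Stop as soon as a site within range of $x$ is surveyed. For $B\ge\kappa^2$, success gives a route of cost at most $3\kappa$. If every search fails, use $s$ links of length $B$.

Given the past, each search makes at most $\kappa+1$ surveys on average. As $B\to\infty$, with distances divided by $B$, the searches converge to independent branching random walks. These have Poisson offspring of mean $1$ and steps uniform on $[-1,1]$.

The probability $q_j$ of surviving $j$ generations satisfies $q_{j+1}=1-e^{-q_j}\ge q_j/(1+q_j)$, so $q_\kappa\ge1/(\kappa+1)$. By the central limit theorem, a given surviving line ends beyond $s=\sqrt\kappa$ with probability at least $1/C$. Each search thus succeeds with limiting probability at least $1/(C\kappa)$. For large $\kappa$, and then large $B$, there is consequently an absolute constant $C_1$ such that

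$$J(x,Q)\le4\kappa\qquad\text{with }Q=C_1\kappa^2.\tag{10}$$

*Every flow is more expensive.* Put $r=s/\ln s$. An *arm* of a site is a path of good links from it to distance at least $rB$. The good cluster of a site is dominated by a branching random walk with one child of each of the $2B$ displacements, independently, with probability $1/(2B)$.

The survival probabilities of this walk satisfy $q_{j+1}\le q_j-q_j^2/4$, so $q_j\le4/j$. By Hoeffding's inequality, the expected number of particles in the first $j$ generations at distance at least $rB$ is at most $2je^{-r^2/(2j)}$. Taking $j=\lfloor r^2/(10\ln r)\rfloor$, we find that a site has an arm with probability at most $Cr^{-2}\ln r$. By disjoint occurrence, it has two link-disjoint arms with probability at most $Cs^{-4}\ln^6s$.

Consider a self-avoiding path of good links. Mark its first site at distance at least $2rB$ from its start, and its last site at distance at least $2rB$ from its end. If the marks exist and occur in this order, every site from the first mark to the second has two link-disjoint arms. In all cases, the displacement of the path is at most $CrB$ plus $B$ times the number of steps that leave such two-armed sites.

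Now take a stationary flow with drift $y$ and cost $\phi$. Run the walk of Section B.5 for $n$ steps and erase its loops. Split the resulting path at the steps charged $\kappa$. The stretches between them use regular flow on good links, so the preceding bound applies to each. Take $\mathbb E^*$, divide by $n$, and let $n\to\infty$. By (4), (7) and the unit capacity of each site,

$$|y|/B\le Cr\phi/\kappa+Cs^{-4}\ln^6s.$$

For $y=x/(\kappa^{1/3}Q)$, the left side equals $s^{-11/3}/C_1$. For large $s$, this is more than twice the last term. Hence

$$\Psi(x,\kappa^{1/3}Q)\ge\frac{\kappa s}{Cr}=\frac{\kappa\ln s}{C}>8\kappa.$$

Together with (10), this proves the inequality for $x$ and $Q$. It extends to $nx$ and $nQ$ for every positive integer $n$, because $J(nx,nQ)\le nJ(x,Q)$ and $\Psi$ is homogeneous. ∎
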